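# Generic completeness of Floquet modes in delay systems with sign-changing analytic feedback and non-integer delay-to-clock ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A resonance between delay and clock cycle is thought to prevent a time-delay reservoir from using all of its degrees of freedom. We study the exact form of this question for the linearization $\dot x(t)=ax(t)+b(t)x(t-\tau)$ about a periodic operating point, with $b$ real analytic and of period $\tau'$. If $b$ changes sign and $\tau/\tau'$ is an integer, the Floquet modes are known to be incomplete, and some solutions decay faster than every exponential. We prove that, for each non-integer ratio, both defects are absent for almost every coefficient in natural finite-dimensional families. For rational ratios an explicit condition on the zeros of $b$ suffices. For irrational ratios we also obtain a Weyl law and the angular equidistribution of the multipliers, for almost every coefficient and along subsequences. For irrational ratios and sinusoidal sign-changing coefficients, no exceptional set and no subsequence is needed.

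## 1. Introduction

A time-delay reservoir computer replaces a recurrent network by one nonlinear node with a feedback loop [1]. Its input is multiplied by a periodic mask. The device therefore has two time scales, the delay $\tau$ and the clock cycle $\tau'$, and the traditional choice is $\tau=\tau'$.

Stelzer, Röhm, Lüdge and Yanchuk [2] found that equal or resonant time scales degrade the performance. They explained this, for a discretized reservoir with linear activation, by degrees of freedom that remain unused. Köster, Yanchuk and Lüdge [3, 4] developed the spectral side of this picture near an equilibrium, where the linearization has constant coefficients.

A nonlinear reservoir whose input has nonzero mean operates near a periodic orbit instead. Its degrees of freedom are then the Floquet modes of a periodic delay equation. Whether these modes span the state space is a classical problem, which goes back to Hahn [5] and Stokes [6]; see [7, Chapter 8].

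The problem is understood when $\tau/\tau'$ is an integer. For a scalar equation whose delayed coefficient has isolated zeros, Verduyn Lunel [8] showed that completeness fails exactly when the coefficient changes sign. Further commensurate examples are treated in [9]. For arbitrary ratios, Mallet-Paret and Nussbaum [10] obtained infinitely many multipliers under a uniform sign condition, and [11, 12] characterize the multipliers by characteristic matrices and operators. For an irrational ratio and a sign-changing coefficient, we know of no published result that decides completeness or gives the asymptotic number of multipliers.

In this paper we show that, for generic sign-changing analytic feedback, the integer ratios are the only ones at which completeness fails.

Section 2 introduces the model and section 3 states the results. Section 4 rewrites the equation as a network in frequency space. Section 5 counts its modes, and section 6 excludes superexponential decay for irrational ratios and derives completeness. Section 7 discusses the scope of the results. The appendix contains a determinant estimate, the rational case and the sinusoidal case.

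## 2. Time-delay reservoirs and their Floquet modes

### 2.1. Reservoir and operating point

The reservoir of [1, 2] is
$$\dot x(t)=-x(t)+f\big[x(t-\tau)+\gamma\,\mathcal M(t)u(t)\big],$$
with activation $f$, input $u$, input strength $\gamma>0$ and a $\tau'$-periodic mask $\mathcal M$. Let $x_*$ be a $\tau'$-periodic response to a constant input $\bar u\ne0$. We call $h(t)=x_*(t-\tau)+\gamma\bar u\mathcal M(t)$ the *operating point*. Every periodic $h$ occurs: take the periodic solution of $\dot x_*=-x_*+f(h)$ and solve for $\mathcal M$.

Small deviations from $x_*$ obey
$$\dot x(t)=a\,x(t)+b(t)\,x(t-\tau),\qquad b(t+\tau')=b(t),\tag{1}$$
with $a=-1$ and $b=f'\circ h$. For a non-monotone activation, such as $\alpha\sin^2(x+\varphi)$, the coefficient $b$ changes sign whenever $h$ crosses an extremum of $f$. We study (1) for arbitrary $a\in\mathbb R$.

### 2.2. Floquet modes

The state space is $\mathcal C=C([-\tau,0],\mathbb C)$, and the period map $\mathcal T$ advances a state by $\tau'$. A power of $\mathcal T$ is compact. Its nonzero eigenvalues $\mu=e^{\lambda\tau'}$ are the *multipliers*, counted with algebraic multiplicity. Their generalized eigenvectors are the initial segments of the *Floquet modes*, the solutions $e^{\lambda t}\sum_jt^jp_j(t)$ with finitely many $\tau'$-periodic $p_j$.

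The modes are *complete* if these segments span a dense subspace of $\mathcal C$. A *small solution* is a nonzero solution with $e^{\sigma t}x(t)\to0$ as $t\to\infty$ for every $\sigma$. We write
$$G=G(b)=\exp\Big(\frac1{\tau'}\int_0^{\tau'}\log|b(t)|\,dt\Big),$$
which is positive for analytic $b\not\equiv0$.

## 3. Effect of the ratio between delay and clock cycle

We first recall the integer case. Let $a=0$, let $\tau/\tau'$ be an integer, and let the analytic function $b$ change sign. Choose a short interval $[t_1,t_2]$ over which $b$ has integral zero, and put $\beta(t)=\int_{t_1}^tb$. Set
$$x(t+k\tau)=\frac{\beta(t)^{k+1}}{(k+1)!}\qquad(t_1\le t\le t_2,\ k\ge0)$$
and $x=0$ elsewhere. This solves (1) for $t>t_2$ and is small. Completeness fails as well [8].

Let $\mathcal H_d$, $d\ge1$, be the space of real trigonometric polynomials of period $\tau'$ and degree at most $d$, with Lebesgue measure. Fix a real-analytic function $\psi\not\equiv0$ on $\mathbb R$. The main examples are $\psi=f'$ and $\psi(s)=s$.

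**Theorem 1.** *Suppose that $\tau/\tau'$ is not an integer. For almost every $h\in\mathcal H_d$, equation (1) with $b=\psi\circ h$ has no small solutions, and its Floquet modes are complete.*

*If $\tau/\tau'=p/q$ in lowest terms, $q\ge2$, the same conclusion holds for every real-analytic $b$ such that*
$$b(t)\ \text{and}\ b(t+k\tau'/q)\ \text{have no common real zero for }k=1,\dots,q-1.\tag{2}$$

The null set may depend on $\psi$, $\tau$ and $\tau'$. Some condition like (2) is needed: for $b=\cos t$ and $\tau=\pi$, the construction above works after inserting signs.

For an arc $\mathcal I$ of the unit circle, let $n(\sigma,\mathcal I)$ count the multipliers with $|\mu|>e^{-\sigma\tau'}$ and $\mu/|\mu|\in\mathcal I$. For the full circle we write $n(\sigma)$.

**Theorem 2.** *Let $\tau/\tau'$ be irrational. Every sequence $\sigma\to\infty$ has a subsequence along which, for almost every $h\in\mathcal H_d$, $b=\psi\circ h$, and every arc $\mathcal I$ of positive length,*
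$$n(\sigma,\mathcal I)\sim\frac{|\mathcal I|}{2\pi}\cdot\frac{\tau G}{\pi}\,e^{\tau\sigma}.\tag{3}$$

**Theorem 3.** *Let $\tau/\tau'$ be irrational and $b(t)=b_0+b_1\cos(2\pi t/\tau'+\phi)$ with real constants, $b_1\ne0$ and $|b_0|\le|b_1|$. Then (1) has no small solutions, its Floquet modes are complete, and (3) holds as $\sigma\to\infty$, with $G=|b_1|/2$.*

For example, $\dot x(t)=\sin t\;x(t-\tau)$ has a single multiplier for $\tau=2\pi$. It has a complete system of modes whenever $\tau/2\pi$ is irrational.

Substituting $e^{at}x$ for $x$ and rescaling time multiplies $b$ by a positive constant and preserves all three statements. **From now on $a=0$ and $\tau'=2\pi$.** The ratio is irrational except in section 6(v), which holds for all ratios, and in Appendix B. Constants $c,C>0$ may change from line to line and do not depend on the large parameter $\sigma$ or $|z|$.

## 4. Representation by a network in frequency space

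Let $D=d/dt$ and $(Sy)(t)=y(t+\tau)$. For $y(t)=x(t-\tau)$, equation (1) reads $SDy=by$. The function $y=e^{\lambda t}p(t)$ with periodic $p$ is a solution if and only if
$$V(\lambda)p=bp,\qquad V(\lambda)=e^{\tau\lambda}S(\lambda+D).$$
In Fourier coefficients this becomes
$$(\lambda+in)e^{\tau(\lambda+in)}p_n=\sum_m\hat b_{n-m}\,p_m,\qquad n\in\mathbb Z.\tag{4}$$
It is an infinite network whose nodes are the harmonics of the clock. In this section $b$ may be any continuous complex periodic function.

For $\operatorname{Re}\lambda<0$, the operator $A(\lambda)=V(\lambda)^{-1}b$ is Hilbert–Schmidt on $L^2(0,2\pi)$. Define
$$\Delta(\lambda)=\det\nolimits_2(I-A(\lambda)),\qquad J(\sigma)=J(\sigma;b)=\int_0^1\log|\Delta(-\sigma+i\varphi)|\,d\varphi .$$
Since $A(\lambda+i)=e^{-it}A(\lambda)e^{it}$, the holomorphic function $\Delta$ has period $i$.

By the Gohberg–Sigal theorem [13], the order of a zero $\lambda_0$ of $\Delta$ is the dimension of the space of principal parts $p(\lambda)$ at $\lambda_0$ for which $(V(\lambda)-b)p(\lambda)$ is holomorphic. Taking the residue of $e^{\lambda t}p(\lambda)$ maps this space bijectively onto the Floquet modes with multiplier $e^{2\pi\lambda_0}$; compare [12, 14]. Jensen's formula therefore shows that $J$ is convex, with
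$$J'(\sigma)=2\pi n(\sigma)+\text{const}\quad\text{almost everywhere}.\tag{5}$$

**Lemma 1.** *For every $\Gamma>G(b)$ there is a function $g$, the exponential of a real trigonometric polynomial, such that $\tilde b=b\,g/Sg$ satisfies $\|\tilde b\|_\infty<\Gamma$.*

*Proof.* Truncating $\log|b|$ from below and approximating uniformly gives a trigonometric polynomial $P>\log|b|$ with mean $\bar P<\log\Gamma$. Since $e^{in\tau}\ne1$ for $n\neq0$, we can solve $S\log g-\log g=P-\bar P$. ∎

The following estimate is proved in Appendix A.

**Proposition 1.** *Let $\Gamma>G(b_*)$. There are $\sigma_0$ and a uniform neighbourhood of $b_*$ such that, for $b$ in this neighbourhood, $\sigma=-\operatorname{Re}\lambda\ge\sigma_0$ and $\Delta(\lambda)\ne0$,*
$$|\Delta(\lambda)|\,\big(1+\|(I-A(\lambda))^{-1}\|\big)\le\exp(2\Gamma e^{\tau\sigma}).\tag{6}$$

In particular $J(\sigma)\le(2G+o(1))e^{\tau\sigma}$. We call $b$ *saturated* along a sequence $\sigma\to\infty$ if $J(\sigma)\sim2Ge^{\tau\sigma}$ along it.

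## 5. Calculation of the number of modes

We prove saturation by comparison with a constant complex coefficient, in the spirit of Herman's subharmonicity argument [15]. For $b=\psi\circ h\not\equiv0$, put
$$j_\sigma(h)=\tfrac12e^{-\tau\sigma}\,J\big(\sigma-\tau^{-1}\log G(b);\,b\big).$$

**Proposition 2.** *As $\sigma\to\infty$, $j_\sigma\to1$ locally in measure on $\mathcal H_d$.*

*Proof.* Choose a basis $h_0,\dots,h_{2d}$ of $\mathcal H_d$ consisting of positive functions with sum $1$. Such a basis is obtained by slightly perturbing the constant $1/(2d+1)$. Write $h_\xi=\sum\xi_kh_k$ and $b_\xi=\psi\circ h_\xi$.

We have $b_\xi\equiv0$ only if all $\xi_k$ equal the same zero of $\psi$. So it suffices to consider a compact real box $\prod I_k\subset(-M,M)^{2d+1}$ that avoids these isolated points.

For small $\eta$, the function $\psi$ is holomorphic near the closure of the rectangle $Q=(-M,M)+i(0,\eta)$ and has no non-real zeros in this closure. Choose open triangles $Q_k\subset Q$ with base $I_k$ that contain $\xi_*=i\eta/2$.

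On $\prod\overline{Q_k}$ no $b_\xi$ vanishes identically. By the Weierstrass preparation theorem, $G(b_\xi)$ is positive and continuous there. Hence $j_\sigma$ is upper semicontinuous there, and Proposition 1 and compactness give $j_\sigma\le1+o(1)$ uniformly.

For $\xi\in\prod Q_k$, each value $h_\xi(t)$ is a convex combination of points of $Q$, and $\psi$ has a holomorphic logarithm on $Q$. Thus
$$\ell(\xi)=\frac1{2\pi}\int_0^{2\pi}\log\psi(h_\xi(t))\,dt$$
is holomorphic, with real part $\log G(b_\xi)$. By the periodicity of $\Delta$,
$$2e^{\tau\sigma}j_\sigma(h_\xi)=\int_0^1\log\big|\Delta\big(-\sigma+\ell(\xi)/\tau+i\varphi;\,b_\xi\big)\big|\,d\varphi ,$$
so $j_\sigma$ is plurisubharmonic in $\xi$.

At $(\xi_*,\dots,\xi_*)$ the coefficient is a constant $\beta\neq0$. The large roots of $\lambda e^{\tau\lambda}=\beta$ form two chains with asymptotic spacing $2\pi/\tau$, and $|\lambda|=|\beta|e^{-\tau\operatorname{Re}\lambda}$ on them. Hence $n(\sigma)\sim\tau|\beta|e^{\tau\sigma}/\pi$, and (5) gives $j_\sigma\to1$ at this point.

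Let $\varpi$ be the product of the harmonic measures of the triangles at $\xi_*$. The sub-mean inequality gives $\int j_\sigma\,d\varpi\ge1-o(1)$. Together with the upper bound, this yields $j_\sigma\to1$ in $L^1(\varpi)$. Finally, $\varpi$ has a positive density in the interior of the box. ∎

*Proof of Theorem 2.* By a diagonal argument, choose a subsequence along which $j_{\sigma+s}(h)\to1$ for almost every $h$ and all rational $s$. Fix such an $h$.

The convex functions $s\mapsto e^{-\tau\sigma}J(\sigma+s)$ converge to $2Ge^{\tau s}$ on a dense set, hence locally uniformly. With the pointwise upper bound (6), this implies
$$e^{-\tau\sigma}\log|\Delta(\lambda-\sigma)|\longrightarrow2Ge^{-\tau\operatorname{Re}\lambda}\quad\text{in }L^1_{\rm loc}(\mathbb C/i\mathbb Z).$$
Taking Laplacians, the shifted and rescaled counting measures of the zeros converge to the measure with density $\pi^{-1}\tau^2Ge^{-\tau\operatorname{Re}\lambda}$. No mass escapes to the right, since (5) and (6) give $n(s)\le Ce^{\tau s}$ for $s\geq1$. Integration over $\operatorname{Re}\lambda>0$, $e^{2\pi i\operatorname{Im}\lambda}\in\mathcal I$ gives (3). ∎

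## 6. Explanation for the absence of small solutions

Suppose that $b\not\equiv0$ is real analytic and that a small solution $x$ exists. We may take it real. Multiply $x(t-\tau)$ by a smooth cutoff that switches on at a late time. This gives a function $y$, as often differentiable as needed and supported in $[1,\infty)$, with
$$Sy'=by+F,\qquad F\text{ compactly supported}.\tag{7}$$
The support of $y$ is unbounded. Otherwise (1), solved backwards, would give $x\equiv0$.

Write $v_\sigma=e^{\sigma t}v$, let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$, and set
$$R=e^{\tau\sigma},\qquad N(\sigma)=\log\|y_\sigma\|.$$
Then $N$ is increasing, $N(\sigma)/\sigma\to\infty$, and $\|F_\sigma\|\le e^{C\sigma}$ for large $\sigma$. Functions of the frequency $\omega$ act as Fourier multipliers. Fix $\varepsilon=e^{-3\tau}/2$ and $\delta=\tau\varepsilon/8$.

The argument has five steps.

- (i) The function $y_\sigma$ has almost no weight at frequencies somewhat above $GR$.
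- (ii) It cannot be confined to frequencies somewhat below $GR$.
- (iii) By convexity, these facts force $N(\sigma)\ge cR$ along a sequence.
- (iv) Saturation gives $N(\sigma)=o(R)$, a contradiction.
- (v) Completeness follows by duality.

### (i) High frequencies

For $0<\eta_1\le1$ let $\rho(\omega)=(1+e^{\eta_1(\Omega-\omega)})^{-1}$. We show that, for a small fixed $\eta_1$ and large $\sigma$,
$$\|\rho\,(y')_\sigma\|\le CR\big(e^{-cR}\|y_\sigma\|+e^{C\sigma}\big)\qquad\text{if }\Omega\ge Ge^{4\delta}R.\tag{8}$$
This is an exponential-weight estimate of Combes–Thomas type [16].

Since $|(\log\rho)'|\le\eta_1$, every analytic periodic function $k$ satisfies
$$\|\rho(kv)\|\le\Big(\|k\|_\infty+\sum_n|\hat k_n|(e^{\eta_1|n|}-1)\Big)\|\rho v\|.\tag{9}$$
Take $g$ from Lemma 1 with $\Gamma=Ge^\delta$. Choose $\eta_1$ so that the factor in (9) is less than $Ge^{2\delta}$ for $k=\tilde b$.

With $y=gw$, equation (7) becomes $S(w'+wg'/g)=\tilde bw+F/Sg$. Hence, for large $\sigma$,
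$$R^{-1}\|\rho(w')_\sigma\|\le Ge^{2\delta}\|\rho w_\sigma\|+e^{C\sigma}.$$
Now $(w')_\sigma=(D-\sigma)w_\sigma$. Splitting the frequencies at $|\omega|=Ge^{3\delta}R$ gives
$$\|\rho w_\sigma\|\le e^{-cR}\|w_\sigma\|+(Ge^{3\delta}R)^{-1}\|\rho(w')_\sigma\|.$$
The last two inequalities give (8) for $w$. Applying (9) to $y'=gw'+g'w$ gives it for $y$.

### (ii) Low frequencies

Let $q$ run through the denominators of the continued-fraction convergents of $\tau/2\pi$.

**Lemma 2.** *There are $L\in\mathbb N$ and $C_1$ such that, for large $q$, $q/2L\le\sigma\le q/L$ and $1/R\le\operatorname{Im}t\le1/\sigma$,*
$$\frac1q\sum_{j=0}^{q-1}\log|b(t+j\tau)|\ge\log G-\delta,\qquad\sum_{j=0}^{q-1}\big|\log|b(t+j\tau)|\big|\le C_1\sigma .$$

*Proof.* Each arc of length $2\pi/q$ contains at most four of the points $\operatorname{Re}t+j\tau$. Near a real zero $t_0$ of $b$ we have $\big|\log|b(t)|\big|\le C\log(1/|t-t_0|)$. So the points within a small distance $\kappa$ of the real zeros contribute at most $C(\sigma+q\kappa\log(1/\kappa))$ in absolute value.

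The remaining terms, divided by $q$, converge uniformly to $\frac1{2\pi}\int\log|b|$ over the complementary set. Taking $\kappa$ small and then $L$ large gives the first bound. The second follows because $q\le2L\sigma$. ∎

For these $\sigma$ and $\Omega=Ge^{-4\delta}R$, we show that
$$\|y_\sigma\|\le e^{C\sigma}\mathcal E,\qquad\mathcal E=\|1_{|\omega|>\Omega}(y')_\sigma\|+\|F_\sigma\|.\tag{10}$$
The idea is to pass the real zeros of $b$ on a nearby complex line.

The function $w=1_{|\omega|\le\Omega}\,y_\sigma$ is entire, and $\|y_\sigma-w\|\le\mathcal E$. We may assume $\mathcal E\le\|w\|$. Put
$$e=R^{-1}S(D-\sigma)w-bw,$$
and let $\|\cdot\|_\eta$ be the $L^2$ norm on the line $\operatorname{Im}t=\eta$. By (7), $\|e\|\le C\mathcal E$. For a small fixed $\eta_0$ we also have $\|e\|_{\eta_0}\le Ce^{\eta_0\Omega}\|w\|$.

Take $\eta=K\sigma/R$, with a large constant $K$ chosen below. For large $\sigma$, the three-lines inequality gives
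$$\|e\|_\eta\le Ce^{\eta\Omega}(\mathcal E\|w\|)^{1/2}.\tag{11}$$

On the strip $\eta/2\le\operatorname{Im}t\le3\eta/2$ choose a holomorphic logarithm of $b$, and define
$$\Pi(t)=\exp\sum_{j=0}^{q-1}\frac{q-1-j}q\log b(t+j\tau),\qquad m(t)=\exp\frac1q\sum_{j=0}^{q-1}\log b(t+j\tau).$$
Then $(S\Pi)b=m\Pi$. By Lemma 2, $|m|\ge Ge^{-\delta}$ and $\big|\log|\Pi|\big|\le C_1\sigma$ on the strip. The gradient estimate for harmonic functions gives $|\Pi'/\Pi|\le3C_1R/K$ on the middle line.

Let $v=\Pi w$. Comparison with the two boundary lines of the strip gives
$$\|e^{\eta|\omega|/2}v\|_\eta\le\|v\|_{\eta/2}+\|v\|_{3\eta/2}\le2e^{2C_1\sigma+\eta\Omega/2}\|v\|_\eta .$$
Splitting the frequencies at $e^\delta\Omega$, we obtain
$$\|v'\|_\eta\le e^\delta\Omega\Big(1+2e^{2C_1\sigma-(e^\delta-1)\eta\Omega/2}\Big)\|v\|_\eta .$$
Here $\eta\Omega=KGe^{-4\delta}\sigma$, and $C_1$ does not depend on $K$. So for large $K$, and then large $\sigma$,
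$$\|\Pi(D-\sigma)w\|_\eta\le\|v'\|_\eta+(\sigma+3C_1R/K)\|v\|_\eta\le Ge^{-2\delta}R\,\|v\|_\eta .$$

Multiplying the definition of $e$ by $S\Pi$ gives $mv=R^{-1}S[\Pi(D-\sigma)w]-(S\Pi)e$. Therefore
$$G(e^{-\delta}-e^{-2\delta})\|v\|_\eta\le e^{C_1\sigma}\|e\|_\eta .$$
Since $\|w\|\le e^{\eta\Omega+C_1\sigma}\|v\|_\eta$, inequality (11) yields $\|w\|\le e^{C\sigma}(\mathcal E\|w\|)^{1/2}$. This proves (10).

### (iii) Growth forced by convexity

Keep $\sigma$ and $\Omega$ as in (ii). Let $Y(\lambda)=\int e^{-\lambda t}y'(t)\,dt$, which is entire, and set
$$\Theta(s)=\frac12\log\int\left|\frac{Y(-s+i\omega)}{1+e^{\eta_1(\Omega-\omega+i(\sigma-s))}}\right|^2\frac{d\omega}{2\pi},\qquad|s-\sigma|\le1 .$$
The quotient is holomorphic in $-s+i\omega$, so $\Theta$ is convex. Because $\eta_1\le1$, it differs from $\log\|\rho(y')_s\|$ by at most $\log2$.

We now use (10) together with the reality of $y$ and $N(\sigma)/\sigma\to\infty$, then (8) at $\sigma-\varepsilon$, and then (7). They give, respectively,
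$$\Theta(\sigma)\ge N(\sigma)-C\sigma\ge0,$$
$$\Theta(\sigma-\varepsilon)\le\max\{N(\sigma)-cR,\,0\}+C\sigma,$$
$$\Theta(\sigma+1)\le N(\sigma+1)+C\sigma .$$
Convexity implies $\Theta(\sigma+1)\ge(\Theta(\sigma)-\Theta(\sigma-\varepsilon))/\varepsilon$. Thus, for large $q$ and $q/2L\le\sigma\le q/L$,
$$N(\sigma+1)\ge e^{3\tau}\min\{N(\sigma),\,ce^{\tau\sigma}\}.$$

In other words, $\nu(\sigma)=e^{-\tau\sigma}N(\sigma)$ satisfies $\nu(\sigma+1)\ge e^{2\tau}\min\{\nu(\sigma),c\}$. Iterate this $k=\lfloor q/2L\rfloor$ times, starting at $q/L-k\le k+2$, where $\nu\ge e^{-\tau(k+2)}$. The result is
$$N(q/L)\ge c\,e^{\tau q/L}\quad\text{for all large convergent denominators }q.\tag{12}$$

### (iv) Saturation excludes this growth

Consider the Floquet transform [14]
$$p_\lambda(t)=\sum_ke^{-\lambda(t+2\pi k)}y(t+2\pi k),$$
and define $F_\lambda$ from $F$ in the same way. By (7), $(I-A(\lambda))p_\lambda=V(\lambda)^{-1}F_\lambda$. On $\operatorname{Re}\lambda=-\sigma$ the right side has norm at most $e^{C\sigma}$.

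If $b$ is saturated along a sequence, (6) therefore gives, along that sequence,
$$\int_0^1\log^+\|p_{-\sigma+i\varphi}\|_{L^2(0,2\pi)}\,d\varphi=o(e^{\tau\sigma}).$$
The integrand is a nonnegative subharmonic function of $e^{-2\pi\lambda}\in\mathbb C$. By Poisson's inequality it is uniformly $o(e^{\tau\sigma})$ on $\operatorname{Re}\lambda=-(\sigma-1)$. Parseval's identity then yields
$$N(\sigma-1)=o(e^{\tau\sigma}).\tag{13}$$

Apply Proposition 2 to the countably many sequences $q/L+M$ with $L,M\in\mathbb N$. For almost every $h$ and all $L,M$, the coefficient $b$ is saturated along a subsequence of $q/L+M-\tau^{-1}\log G$. Take $L$ from Lemma 2 and $M\ge1+\tau^{-1}\log G$. Since $N$ is increasing, (13) contradicts (12).

Hence there is no small solution for almost every $h$.

### (v) Completeness

We use the standard duality between completeness and small solutions [8, 14]: *the modes are complete if the equation with coefficient $b^\flat(t)=b(\tau-t)$ has no small solutions.* Here is the proof.

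Let a measure $\ell$ on $[-\tau,0]$ annihilate all Floquet modes. It then annihilates the range of every spectral projection of $\mathcal T$ belonging to a multiplier, so $\|\ell\circ\mathcal T^k\|^{1/k}\to0$.

Let $X(t,s)$ be the fundamental solution, with $X(t,s)=0$ for $t<s$. It satisfies $X(t,s)=1_{t\ge s}+\int_{s+\tau}^\infty X(t,r)b(r)\,dr$. So $\chi(s)=\int X(t,s)\,d\ell(t)$ obeys
$$\chi(s)=\ell([s,\infty))+\int_{s+\tau}^\infty b(r)\chi(r)\,dr.\tag{14}$$
As $s\to-\infty$, the value $\chi(s)$ equals $\ell\circ\mathcal T^k$ applied to a bounded state, with $k=|s|/2\pi+O(1)$. Thus $\chi(-t)$ decays superexponentially, and by (14) it solves the equation with coefficient $b^\flat$ for large $t$.

By assumption, $\chi$ vanishes near $-\infty$. Since $b\ne0$ almost everywhere, (14) gives $\chi=0$ almost everywhere, one delay interval at a time. Then $\ell([s,\infty))=0$ for almost every $s$, so $\ell=0$.

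The map $h\mapsto h(\tau-\cdot)$ preserves null sets in $\mathcal H_d$. This completes the proof of Theorem 1 for irrational ratios. Rational ratios are treated in Appendix B.

## 7. Discussion

With sign-changing analytic feedback, the traditional choice $\tau=\tau'$ always leaves part of the state space outside the closed span of the Floquet modes. So does every other integer ratio. Each non-integer ratio repairs this for almost every operating point in $\mathcal H_d$. At irrational ratios the multipliers also spread uniformly in angle, in the sense of Theorem 2. This is an exact counterpart of the rotation of stored inputs described in [2, 3].

The theorems concern the linearization about an analytic periodic operating point. They do not cover piecewise constant masks, and they do not give the memory capacity of a finite noisy readout. For irrational ratios we have removed the exceptional set only for the coefficients of Theorem 3. Whether it is empty for all nonzero real-analytic coefficients remains open.

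## Appendix

### A. Derivation of the determinant estimate

We use standard properties of $\det_2$, including the inequalities of Weyl and Carleman [17].

Choose $\Gamma_1>G(b_*)$ and $r>1$ with $r\Gamma_1<\Gamma$. By Lemma 1, a single $g$ gives $\|\tilde b\|_\infty<\Gamma_1$ on a bounded neighbourhood of $b_*$. All estimates below are uniform on this neighbourhood.

Fix $\lambda_0=-\sigma+i\varphi_0$ and $R=e^{\tau\sigma}$. Let $X$ be an operator of rank at most one with $\|X\|\le1/R$, and put $X_\lambda=e^{-\lambda t}Xe^{\lambda t}$ on $L^2(0,2\pi)$. Define
$$\begin{aligned}\Phi(\lambda,\alpha)&=e^{-\alpha\operatorname{tr}X}\det\nolimits_2\big(I-\alpha(A(\lambda)+X_\lambda)\big)\\&=\det\nolimits_2(I-\alpha A(\lambda))\,\big(1-\alpha\operatorname{tr}[(I-\alpha A(\lambda))^{-1}X_\lambda]\big).\end{aligned}$$
This function is entire in $\alpha$, has period $i$ in $\lambda$, and equals $1$ at $\alpha=0$. We first consider $\operatorname{Re}\lambda=-1$, $0\le\operatorname{Im}\lambda\le1$ and $|\alpha|=rRe^{-\tau}$.

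**Mean over $\arg\alpha$.** We have
$$g^{-1}A(\lambda)g=e^{-\tau\lambda}(\lambda+D+g'/g)^{-1}S^{-1}\tilde b.$$
By the min–max principle, the singular values $s_j$ of the inverse in this formula are bounded, and $s_j\le2/(j-C)$ for $j>C$. A rank-one perturbation shifts the index by at most one. Jensen's formula, Weyl's inequality and $\sum_j\log^+(x/j)\le x$ give
$$0\le\int\log|\Phi|\,\frac{d\arg\alpha}{2\pi}\le\sum_j\log^+s_j\big(\alpha g^{-1}(A+X_\lambda)g\big)\le2r\Gamma_1R+C\sigma.\tag{15}$$

**A pointwise bound.** Let $r_n$ be the norms of the rows of $Z=\alpha(A+X_\lambda)$ in the Fourier basis. Hadamard's inequality for finite sections gives
$$\log|\det\nolimits_2(I-Z)|\le\sum_{|n|\le R}\big(\log(1+r_n)+\operatorname{Re}Z_{nn}\big)+\tfrac12\sum_{|n|>R}r_n^2 .$$
The rows of $\alpha A$ have norm at most $CR/(1+|n|)$, and $\alpha X_\lambda$ has bounded trace norm. The sums $\sum_{|n|\le R}e^{-in\tau}/(\lambda+in)$ are bounded, by summation by parts. Hence $\log|\Phi|\le CR$. With the lower bound in (15), we get
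$$\int\big|\log|\Phi|\big|\,\frac{d\arg\alpha}{2\pi}\le CR.\tag{16}$$

**Averaging by the irrational rotation.** By Carleman's inequality, $e^{2\pi\lambda}\Phi(\lambda,e^{\tau(\lambda-\lambda_0)})$ is bounded on $\operatorname{Re}\lambda\le-1$. Apply Poisson's inequality in this half-plane, and then in the disc $|\alpha|\le rRe^{-\tau}$. Using periodicity in $\lambda$, we find
$$\log|\Phi(\lambda_0,1)|\le2\pi\sigma+\int_0^1\!\!\int_0^{2\pi}k_\sigma(\varphi,\theta)\log\big|\Phi\big(-1+i(\varphi_0+\varphi),\,rRe^{-\tau+i\theta}\big)\big|\frac{d\theta}{2\pi}\,d\varphi .$$
Here $k_\sigma=\sum_nP(\varphi+n)P_r(\theta-\tau(\varphi+n))$, where $P$ is the Cauchy density of width $\sigma-1$ and $P_r(\theta)=\sum_kr^{-|k|}e^{ik\theta}$. Poisson summation gives
$$k_\sigma(\varphi,\theta)=\sum_{k,l}r^{-|k|}e^{-(\sigma-1)|k\tau+2\pi l|}\,e^{ik\theta+2\pi il\varphi}.$$
Since $\tau/2\pi$ is irrational, $k_\sigma\to1$ uniformly. By (15) and (16),
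$$\log|\Phi(\lambda_0,1)|\le(2r\Gamma_1+o(1))R .$$

Every rank-one operator of norm at most $e^{-2\pi\sigma}/R$ occurs as $X_{\lambda_0}$. Maximizing the second expression for $\Phi$ over these operators gives (6). ∎

### B. Rational ratios

Let $\tau=2\pi p/q$ with $q\ge2$, and assume (2). Suppose that a small solution exists, and take $y\in C^{q+1}$ as in (7). For $j$ modulo $q$, put $b_j(t)=b(t+j\tau)$ and
$$Y_j(t,z)=\sum_{k\equiv j\ (\mathrm{mod}\ q)}z^k\,y(t+k\tau).$$
Then
$$Y_{j+1}'=zb_jY_j+F_j,\qquad Y_j(t+\tau)=z^{-1}Y_{j+1}(t).\tag{17}$$
For bounded $t$, each $F_j$ is a Laurent polynomial in $z$, and a fixed power of $z$ times $Y_j$ is entire.

These entire functions have exponential type. To see this, solve the differential equations (17) on $[0,\tau]$ and impose the second relation. The determinant of the resulting linear system is $\pm z^{-q}(1+o(1))$ as $z\to0$, so it is not identically zero. By Cramer's rule, the initial values are quotients of functions of exponential type, up to powers of $z$. An entire quotient of this kind has exponential type [18].

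We will bound $Y_j$ polynomially on the $2q$ rays $\operatorname{Re}z^q=0$. Let $z\to\infty$ on these rays, and let $\mathcal P$ denote any quantity bounded by $|z|^C$. Put $\kappa=\tau^{-1}\log|z|$ and $\|v\|_I^2=\int_Ie^{2\kappa t}|v|^2dt$. By (17), $\|Y_j\|_{I+\tau}=\|Y_{j+1}\|_I$.

**Local scalar equation.** Let $B=\prod_jb_j$. By (2), at most one factor vanishes at any point $t_0$. Choose open intervals $t_0\in I^\circ\Subset I$ and an index $j$ such that $B\ne0$ on $\bar I\setminus\{t_0\}$ and all factors except $b_j$ are nonzero on $\bar I$.

For $u=Y_j$ and $1\le k<q$, equation (17) gives
$$z^kY_{j-k}=b_{j-k}^{-1}D\cdots b_{j-1}^{-1}Du+\mathcal P.\tag{18}$$
One more differentiation yields
$$u^{(q)}+\sum_{k<q}a_ku^{(k)}=z^qBu+\mathcal P,\tag{19}$$
with smooth $a_k$ independent of $z$. Put $r=\lfloor q/2\rfloor\ge1$.

**Lower derivatives are negligible.** Split $I$ into pieces of length $l\asymp\kappa^{-q-1}$. The weight is comparable to a constant on each piece. Each piece contains an interval of length $l/3$ at distance at least $l/6$ from $t_0$, on which $|B|\ge c\,l^{C}$. Let $\vartheta$ be a standard bump function on this interval.

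Test (19) against $\vartheta P/B$, where $P$ is a polynomial of degree less than $r$, and move all derivatives onto the test function. This shows that the $\vartheta$-weighted projection of $u$ onto these polynomials has norm at most $C|z|^{-q}l^{-C}\|u\|+\mathcal P$ on the piece. The factor in front of $\|u\|$ tends to zero. Poincaré's inequality on each piece therefore gives
$$\|u^{(k)}\|_I\le C\kappa^{-q-1}\|u^{(r)}\|_I+\mathcal P\qquad(k<r).\tag{20}$$

**Energy estimate.** Let $w=\chi e^{2\kappa t}$, where $0\le\chi\in C_c^\infty(I)$ and $\chi=1$ on $I^\circ$. Multiply (19) by $w\bar u$, integrate, and take the real part. The term containing $z^qB$ disappears because $B$ is real.

Integrate by parts until neither factor carries more than $r$ derivatives. Derivatives of $w$ cost at most $C\kappa^q$. By (20), the forcing term and all terms in which a factor has fewer than $r$ derivatives are $o(1)\|u^{(r)}\|_I^2+\mathcal P$.

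- For $q=2r$, the remaining term is $\pm\int w|u^{(r)}|^2$.
- For $q=2r+1$, the remaining terms are $\pm\frac q2\int w'|u^{(r)}|^2+O(\|u^{(r)}\|_I^2)$, where $w'=(2\kappa\chi+\chi')e^{2\kappa t}$.

Since $\kappa\to\infty$, both cases give $\|u^{(r)}\|_{I^\circ}\le o(1)\|u^{(r)}\|_I+\mathcal P$. By (18) and (20),
$$\|Y_{j-r}\|_{I^\circ}\le o(1)\,\|Y_{j-r}\|_{I\setminus I^\circ}+\mathcal P.\tag{21}$$

**Joining the intervals.** On a fixed compact interval $I'$ without zeros of $B$, we have $\|Y_i\|_{I'}\le C\|Y_k\|_{I'}+\mathcal P$ for all $i,k$. Indeed, after rescaling a subinterval of length comparable to $1/|z|$, system (17) is close to a cyclic system with constant nonzero coefficients. If one component of a solution of that system vanishes identically, all components do. The inequality follows by compactness.

Cover $[0,\tau]$ by finitely many intervals $I^\circ$. Their translates by multiples of $\tau$ cover $\mathbb R$. The closure of each $I\setminus I^\circ$ is a finite union of intervals $I'$ as above, each contained in such a translate.

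So the maximum $Z$ of the left sides of (21) satisfies $Z\le o(1)Z+\mathcal P$, and hence $Z\le\mathcal P$. Integrating (17) cyclically bounds every component by $\mathcal P$ in $L^2(0,\tau)$.

**Conclusion.** The sectors between the rays have opening $\pi/q<\pi$. By the Phragmén–Lindelöf theorem [18], the $Y_j$ are Laurent polynomials in $z$ with values in $L^2(0,\tau)$. Thus $y$ has compact support, a contradiction. Condition (2) also holds for $b^\flat$, so section 6(v) gives completeness.

It remains to check (2) for almost every $h\in\mathcal H_d$. It fails only if $h(t)=s$ and $h(t+2\pi k/q)=s'$ for some $t$, some $0<k<q$ and two zeros $s,s'$ of $\psi$. For fixed $t$ these are two independent affine conditions on $h$. Their union over $t$ is null, and there are only countably many triples $(k,s,s')$. This completes the proof of Theorem 1. ∎

### C. Sinusoidal coefficients

After a time shift, $b=\beta(E+2\cos t)$ with $\beta=G>0$ and $|E|\le2$. We show that $b$ is saturated along every sequence. Sections 5 and 6 then prove Theorem 3, because $b^\flat$ has the same form.

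Equation (4) becomes
$$p_{n+1}+p_{n-1}=(v_n-E)p_n,\qquad v_n=\frac{(\lambda+in)e^{in\tau}}z,\qquad z=\beta e^{-\tau\lambda}.\tag{22}$$
This is a slowly modulated version of an operator studied by Sarnak [19]. The main step is to treat $\lambda$ and $z$ as independent variables.

In this appendix put $R=\beta e^{\tau\sigma}$ and $(\lambda,z)=R(\Lambda,Z)$, where $|\Lambda|<1/(2K)$, $1/K<|Z|<K$ and $K=e^{3\tau}$. Let $C_0=5K+1$ and $n_0=\lceil C_0R\rceil$. Then $|v_n-E|>3$ for $|n|\ge n_0$. Convergent continued fractions give solutions $p^\pm$ that decay at $\pm\infty$, satisfy $p^\pm_{\pm n_0}=1$, and are holomorphic in $(\Lambda,Z)$. Put
$$\Psi^\pm=(p_0^\pm,p_1^\pm),\qquad W=\det(\Psi^+,\Psi^-),\qquad\theta=\frac{|W|}{\|\Psi^+\|\,\|\Psi^-\|}.$$

**Growth of the two solutions.** We claim that, uniformly,
$$\frac1R\log\|\Psi^\pm\|\to U_\pm(\Lambda,Z)=\int_0^{C_0}\log^+\frac{|\Lambda\pm i\nu|}{|Z|}\,d\nu .\tag{23}$$

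Consider the cocycle $T(v)=\begin{pmatrix}v-E&-1\\1&0\end{pmatrix}$ over the rotation of the circle $|v|=e^s$ by $\mp\tau$. For analytic $SL_2(\mathbb C)$ cocycles over irrational rotations, we use three known facts.

- The Lyapunov exponent $L(s)$ is convex with integer slopes [20, Theorem 5].
- Where $L$ is positive and locally affine, the cocycle is uniformly hyperbolic [20, Theorem 6].
- Products of $k$ factors have norm at most $e^{k(L+o(1))}$, uniformly on the circle [21].

As $s\to-\infty$ we have $L(s)\to0$, because $T(0)$ has spectral radius one. As $s\to\infty$ we have $L(s)-s\to0$. Hence $L(s)=\max\{s,0\}$.

Fix $\epsilon>0$ and a large $k$. On a compact annulus in $|v|\ge1+\epsilon$, the $k$-step product maps a cone around the expanding direction strictly into the corresponding cone. By unique ergodicity, it multiplies norms in this cone by $|v|^ke^{O(\epsilon k)}$. On $|v|\le1+\epsilon$, the maximum principle bounds the product and its inverse by $e^{2\epsilon k}$.

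The true $k$-step products of (22) differ from these by $O(1/R)$. The starting vector at $\pm n_0$ lies in the cone, since its continued fraction differs from the unmodulated one by $o(1)$. On the way to $n=0$, the condition $|v_n|\le1+\epsilon$ remains true once it is reached, because $|\Lambda|<|Z|$. Multiplying the blocks and letting $\epsilon\to0$ proves (23).

**The solutions cannot align on an open set.** Suppose that $\theta\le e^{-\epsilon R}$ on a fixed ball in $\mathbb C^2$, for some $\epsilon>0$ and a sequence $R\to\infty$.

Take a polydisc of radius $\varrho=e^{-\epsilon R/4}$ in this ball. By (23) and Cauchy's estimate, the directions of $\Psi^\pm$ vary by $o(1)$ on it. In suitable unitary coordinates their slopes $m_\pm$ are therefore holomorphic, with $|m_\pm|\le1$ and $|m_+-m_-|\le2e^{-\epsilon R}$.

The complex Hessian of $\log\|\Psi^\pm\|$ equals that of $\frac12\log(1+|m_\pm|^2)$. At the centre the two Hessians differ by $O(\varrho^{-2}e^{-\epsilon R})=o(1)$. Hence $U_+-U_-$ is pluriharmonic on the ball. But (23) gives
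$$U_+-U_-=(\text{a function of }\Lambda)-2\operatorname{Im}\Lambda\,\log|Z|,$$
and the mixed derivative $\partial_\Lambda\partial_{\bar Z}$ of this function is nonzero. This is a contradiction.

**Return to the curve $z=\beta e^{-\tau\lambda}$.** Write $\lambda=\xi-\sigma$, so that $Z=e^{-\tau\xi}$ and $\Lambda\to0$. For $U=U_++U_-$, formula (23) gives
$$U(0,Z)=2|Z|-2C_0\log|Z|+\text{const},\qquad U(\Lambda,Z)\le U(0,Z)+C|\Lambda|^2.\tag{24}$$
We claim that $R^{-1}\log|W|\to U(0,e^{-\tau\xi})$ in $L^1_{\rm loc}$ on $|\operatorname{Re}\xi|<2$.

The upper bound follows from (23). If convergence fails, compactness of subharmonic functions and Hartogs' lemma [22] give a disc $\mathcal D$ of values of $\xi$ on which $\theta\le e^{-\epsilon R}$, for some $\epsilon>0$ and along a sequence.

Replacing $\xi$ by $\xi+ik$ shifts (22) by $k$ sites and changes $\theta$ by a factor of at most $e^{C|k|}$. So for small $\kappa>0$ we have $\theta\le e^{-\epsilon R/2}$ on $\mathcal D+ik$ whenever $|k|\le\kappa R$.

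Fix $\xi$ in the concentric disc of half the radius. All points $\xi+2\pi il/\tau$, $l\in\mathbb Z$, give the same $Z$. They lie in $\mathcal D+i\mathbb Z$ for a set of $l$ with bounded gaps. Hence, for small $\kappa$, the function
$$H(\Lambda)=W(\Lambda,Z)\,e^{-RU(0,Z)}$$
is bounded by $e^{-\epsilon R/3}$ at $M\ge c_0\kappa R$ collinear points of the disc $|\Lambda|\le\kappa$. These points are separated by $d_R=2\pi/(\tau R)$, and $c_0>0$ does not depend on $\kappa$.

Interpolate $H$ at these points. On $|\Lambda|\le\kappa$, the absolute values of the Lagrange basis polynomials sum to at most $(4\kappa/d_R)^{M-1}/(M-1)!\le e^{4\kappa/d_R}$. Estimating the remainder by a contour integral over $|\Lambda|=5\kappa$ and using (24), we obtain
$$|H(\Lambda)|\le e^{-\epsilon R/3+2\tau\kappa R/\pi}+2^{1-M}e^{(25C\kappa^2+o(1))R}\qquad(|\Lambda|\le\kappa).$$
For small fixed $\kappa$ this is at most $e^{-cR}$, uniformly for $Z$ in an open set. By (23), $\theta$ is then exponentially small on a ball in $\mathbb C^2$, which was excluded above. The claim follows.

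**Counting zeros.** Suppose that $W$ has a zero of order $k$ on the curve. Join $p^+$ and $p^-$ at a site where both are nonzero. This gives a nonvanishing holomorphic vector $p(\lambda)$ for which $(V(\lambda)-b)p(\lambda)$ vanishes to order $k$. So the corresponding multiplier has multiplicity at least $k$.

Taking Laplacians in the claim and integrating over the unit square gives
$$n(\sigma)-n(\sigma-1)\ge(1-e^{-\tau}-o(1))\,\frac{\tau G}\pi\,e^{\tau\sigma}.$$
Summation and (5) yield $J(\sigma)\ge(2G-o(1))e^{\tau\sigma}$. Proposition 1 gives the reverse inequality, so $b$ is saturated along every sequence. ∎
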